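# Limits of Synchronous Frank-Wolfe for Density-friendly Graph Decomposition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Danisch, Chan and Sozio [WWW 2017] compute the density-friendly decomposition of a graph with the Frank-Wolfe algorithm. Their convergence bound grows with the maximum degree $\Delta$, and they leave open why updating the edges one at a time works better than updating them all at once. We show that synchronous updates cannot avoid the dependence on $\Delta$. From the standard starting point, every method that stays in the convex hull of that point and its Frank-Wolfe directions needs $\Omega(\Delta/\epsilon)$ iterations before its loads, or a prefix of the nodes sorted by load, approximate the maximum density within a factor $1+\epsilon$. This covers all step-size rules, fully corrective steps and Wolfe's algorithm. The bound holds on simple graphs when ties are broken by node index, and on weighted graphs for any tie-breaking. For $\epsilon\ge1/\Delta$, we prove that the original algorithm matches it up to a factor $O(\log n)$. In contrast, edge-by-edge updates in any order, with a slightly modified step size, approximate every local density within relative error $\epsilon$ in $O(\log n\,(\log\Delta+\epsilon^{-2}))$ passes. For fixed $\epsilon$, the gap is $\Omega(n^{1/3})$ against $O(\log^2n)$.

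## 1. INTRODUCTION

The locally-dense decomposition of Tatti and Gionis [15] arranges the nodes of a graph in layers of decreasing density, beginning with the maximal densest subgraph. Danisch, Chan and Sozio [6] made it computable on very large graphs with a simple iteration: every edge moves part of its weight to its less loaded endpoint. This is the Frank-Wolfe algorithm for a quadratic program. The loads converge to the layer densities, and candidate layers are obtained by sorting the nodes by load.

Two questions arise from that work. First, its guarantee for additive error $\epsilon$ is $4\Delta\sum_e w_e^2/\epsilon^2$ iterations, and one would like to know how much can be gained from a better analysis or a stronger Frank-Wolfe variant. Second, the analysis concerns synchronous updates, while the experiments use asynchronous ones, which were found to be faster. A theoretical explanation is left open in [6, Sections 5 and 6].

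In this work, we address both questions. The table gives the number of passes over the edges needed for relative error $\epsilon$.

| Updates | Steps | Passes |
|---|---|---|
| synchronous | any, including corrective steps | $\Omega(\Delta/\epsilon)$ |
| synchronous | $2/(t+2)$ | $O(\log n\,(\Delta/\epsilon+\epsilon^{-2}))$ |
| asynchronous | $2/(t+2)$ | $O(\log n\,(\sqrt{\Delta/\epsilon}+\epsilon^{-2}))$ |
| asynchronous | $2/(t+2)$, with one value repeated | $O(\log n\,(\log\Delta+\epsilon^{-2}))$ |

The lower bound is our main result (Theorem 4.3). It applies to the methods of Definition 3.1, which start from the even split of [6] and may choose their steps with full knowledge of the graph. It holds for simple graphs with ties broken by index, and for graphs with weighted self-loops with arbitrary ties. In the first setting, even a factor-$K$ approximation takes $\Omega(n^{1/3}/K^2)$ iterations (Theorem 4.4).

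The upper bounds hold for all weighted graphs, all ties and all edge orders (Theorem 4.10). They apply to the density of every node and to the densest subgraph. They do not concern the extraction of exact locally-dense sets, which is a further stage of [6]. For $\epsilon\ge1/\Delta$, the worst-case iteration count of the original algorithm is therefore optimal among synchronous methods up to a logarithmic factor.

**Related work.** The standard lower bounds for Frank-Wolfe methods, due to Jaggi [9] and Lan [11], use the sparsity of the iterates on a simplex. They do not address the polytopes that arise from graphs. Arkhipov and Kolmogorov [1] prove a nearly tight lower bound for greedy tree packing, which is Frank-Wolfe on another polytope with one fixed step rule and adversarial ties. Harb, Yassin and Chekuri [8] report that Wolfe's algorithm [17] performs very well on density problems. We know of no earlier lower bound for approximating densities that holds for all step rules. Our construction borrows the classical idea of a chain along which a method advances one link per iteration [12].

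Among upper bounds, Sun et al. [14] analyze a sequential variant of the algorithm of [6], with a bound that still grows with the maximum degree. Chekuri, Quanrud and Torres [4] obtain $O(\Delta\log n/(\rho^*\epsilon^2))$ iterations for the related algorithm Greedy++, where $\rho^*$ is the maximum density, and [7] interprets that algorithm as a noisy Frank-Wolfe method. General analyses of block updates, such as [3], depend on the smoothness constant and the diameter of the problem. Degree-independent bounds are known for other algorithms, both for the densest subgraph [13] and for local densities [5]. We do not claim a faster algorithm than these.

Our upper bounds use two known ideas. Applying a potential only to the elements above or below a density level follows Thorup [16]. Measuring greedy assignments in an $L_p$ norm follows Awerbuch et al. [2], and multi-pass water-filling [10] is a close relative of the asynchronous algorithm.

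Section 2 fixes the notation, and Section 3 describes the algorithms. Section 4 proves the lower bounds and then the upper bounds.

## 2. PRELIMINARIES

Let $G=(V,E,w)$ have $n$ nodes, positive edge weights and no isolated node. An edge is a set of one or two nodes, so self-loops are allowed. Let $\Delta$ be the largest number of edges containing a node, and put $\Lambda:=\ln(8n)$. The density of a non-empty set $S$ is $\rho(S):=w(E(S))/|S|$, where $E(S)$ is the set of edges contained in $S$. We write $\rho^*$ for the maximum density.

An *allocation* $\alpha$ splits each edge weight into non-negative shares, $\sum_{u\in e}\alpha^e_u=w_e$. Its *load vector* is $r(u):=\sum_{e\ni u}\alpha^e_u$. The *density vector* $r^G$ is the load vector minimizing $\sum_u r(u)^2$. Its level sets form the locally-dense decomposition [6, Corollary 4.4].

**Fact 2.1** ([6, Fact 4.1, Lemma 4.2, Corollary 4.4]) *Every load vector $r$ satisfies $\max_u r(u)\ge\rho^*=\max_u r^G(u)$. There is an allocation $\alpha^*$ with load vector $r^G$ such that $\alpha^{*e}_u>0$ only if $u$ minimizes $r^G$ over $e$.*

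In particular, $w_e\le2\min_{u\in e}r^G(u)$ for every edge $e$.

**Definition 2.2 (Response)** *A response to $q\in\mathbb R^V$ gives the whole weight of each edge $e$ to a node $x_e\in e$ that minimizes $q$ over $e$.*

Responses to the current load vector are the Frank-Wolfe directions [6, Lemma 4.5]. We say that ties are broken *by index* if a tied edge goes to its endpoint of larger index.

**Definition 2.3 (Prefix)** *A non-empty $S\subseteq V$ is a prefix of $r$ if $r(u)\ge r(v)$ for all $u\in S$ and $v\notin S$.*

The tentative decompositions of [6] consist of prefixes. The first set of an $\epsilon$-approximate decomposition [6, Definition 2.5] has density at least $\rho^*/(1+\epsilon)$. Hence, a lower bound for finding such a prefix also applies to approximate decompositions made of prefixes.

## 3. ALGORITHMS

All algorithms start from the allocation that splits each edge evenly among its nodes. We denote its load vector by $b_0=r^{(0)}$.

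### 3.1 Synchronous Methods

**Definition 3.1 (Synchronous Method)** *Let $\mathcal H_t:=\mathrm{conv}\{b_0,\dots,b_t\}$. In iteration $t\ge1$, a synchronous method chooses any query $q\in\mathcal H_{t-1}$ and obtains the load vector $b_t$ of a response to $q$. After $T$ iterations, it may output any point of $\mathcal H_T$.*

The choice of the queries is unrestricted. The definition includes arbitrary step sizes in $[0,1]$, line search, averaged gradients, and away, pairwise and fully corrective steps. It also includes Wolfe's algorithm started from $b_0$ or from a response to $b_0$. It does not include methods that use projections, peeling or pruning of the graph.

Algorithm 1 of [6], which we call SYNC, queries $r^{(t-1)}$ and sets

$$r^{(t)}=(1-\gamma_t)\,r^{(t-1)}+\gamma_t\,b_t. \tag{1}$$

### 3.2 Asynchronous Updates

The asynchronous version is described only informally in [6]. We model it as a sequential pass in which each edge sees all earlier updates.

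**Algorithm** ASYNC

1. Start from the even allocation $\alpha$.
2. For $t=1,\dots,T$, visit every edge $e$ once, in any order:
   - let $x_e\in e$ be a node of minimum current load;
   - multiply the shares of $e$ by $1-\gamma_t$, add $\gamma_tw_e$ to $\alpha^e_{x_e}$, and update the loads.

The order may be adversarial and may change between passes. Let $r^{(t)}$ be the load vector after pass $t$, and let $b_t(u):=\sum_{e:\,x_e=u}w_e$. Then (1) holds for ASYNC as well.

### 3.3 Step Sizes

The *standard* steps are $\gamma_t=2/(t+2)$. The *paused* steps repeat one of these values. Let

$$t_0:=\lceil40\Lambda\rceil,\qquad J:=\lceil (t_0+2)\ln(4\Delta)/2\rceil .$$

The paused steps are standard up to iteration $t_0$, equal $2/(t_0+2)$ for the next $J$ iterations, and equal $2/(t-J+2)$ afterwards.

## 4. ANALYSIS

The analysis has three parts.

1. We build a tree on which every response available to a synchronous method overloads some node (Section 4.1).
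2. We use the overloaded nodes to hide a denser subgraph (Section 4.2).
3. We bound the loads of SYNC and ASYNC from below and from above (Sections 4.3 to 4.5).

### 4.1 A Tree with an Overloaded Hub

Fix integers $D\ge5$ and $T\ge2$, and let $N:=T+1$. The tree $R(D,T)$ consists of a path $h_1,\dots,h_{N+1}$, called the *spine* and rooted at $h_1$, with the following additions. For $j\le N$, the *hub* $h_j$ has $D-2$ further children, called its *guards*. Each guard has $D-1$ children, called *leaves*.

Thus $h_1$ has degree $D-1$, the leaves and $h_{N+1}$ have degree $1$, and all other nodes have degree $D$. The tree has $\Theta(TD^2)$ nodes, which we number so that parents precede their children.

*Block $j$* consists of the spine edge $h_jh_{j+1}$, the edges from $h_j$ to its guards, and the edges from these guards to their leaves. A response *raises* an edge if it gives the edge to the parent.

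To handle arbitrary ties, take $0<\zeta\le1/(10D)$ and put $\delta_j:=\zeta^{2j-1}$. The graph $R_\zeta(D,T)$ is obtained by adding a self-loop at every node, of weight

- $3\zeta+\delta_j$ at $h_j$;
- $3\zeta-\delta_j$ at each guard of block $j$;
- $3\zeta-2\delta_j$ at each leaf of block $j$.

All these weights lie in $[\zeta,4\zeta]$.

If no edge were raised, every node would receive at most one tree edge. A synchronous method never obtains this response. When a hub takes its spine edge, it lowers the next hub, which falls below its own guards and takes all their edges.

**Lemma 4.1 (Every Response Overloads a Hub)** *Suppose that a connected component of $G$ is*

*(a) $R(D,T)$, and ties are broken by index; or*

*(b) $R_\zeta(D,T)$, and ties are broken arbitrarily.*

*Then, for every synchronous method and every $1\le t\le T$, the $t$-th response raises all guard edges of some hub $h_j$ with $j\le t$.*

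PROOF. Say that a response has *level* $k\ge1$ if block $k$ is the last block with a raised edge and the edge $h_kh_{k+1}$ is raised. Give $b_0$ level $0$. We prove the lemma by induction on $t$, together with the claim that the $t$-th response has a level in $\{1,\dots,t\}$.

Write the query $q$ as a convex combination of $b_0,\dots,b_{t-1}$. Let $m_k$ be the total coefficient of the terms of level $k$, and let $M_j:=\sum_{k\ge j}m_k$. By induction, $M_j=0$ for $j\ge t$. Put

$$\beta:=m_0D/2+(1-m_0).$$

*Case (a).* Let $k\le t-1$ be the largest index with $m_k>0$. A proper descendant $u$ of $h_{k+1}$ receives exactly its parent edge in every response of level at most $k$. Hence $q(u)=\beta$ if $u$ has degree $D$, and $q(u)\le\beta$ if $u$ has degree $1$.

If $k\ge1$, the hub $h_{k+1}$ receives nothing in the responses of level $k$ and exactly its parent edge in those of lower level. So $q(h_{k+1})=\beta-m_k$. If $k=0$, then $q(h_1)=\beta-1/2$.

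Since $k+2\le N$, all children of $h_{k+1}$ have degree $D$. They are therefore strictly more loaded than $h_{k+1}$, and its guard edges and spine edge are all raised. On every edge of a later block, the parent has load $\beta$ and the child has load at most $\beta$. Ties go to the child, so no such edge is raised. The response has level $k+1\le t$.

*Case (b).* Put $\bar q:=q-\beta-3\zeta$. Below, degrees refer to the tree without its loops.

Suppose that all tree edges at a node $u\ne h_1$ lie in blocks $j,j+1,\dots$, where $j\ge1$. Then $u$ receives exactly one tree edge in every response of level below $j$, and at most $D$ in any other. The tree edges therefore contribute to $q(u)$ an amount that is

$$\text{within } DM_j \text{ of } \beta \text{ if } \deg u=D,\qquad \text{at most } \beta+DM_j \text{ if } \deg u=1. \tag{2}$$

Let $k$ be the largest index with $M_k\ge\zeta^{2k}$. It exists because $M_0=1$, and $k\le t-1$. For $j>k$ we have $DM_j<D\zeta\delta_j\le\delta_j/10$. By (2), for $k<j<N$, the guards $g$ and leaves $\ell$ of block $j$ satisfy

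$$\bar q(\ell)\le-1.9\,\delta_j,\qquad -1.1\,\delta_j\le\bar q(g)\le-0.9\,\delta_j,\qquad \bar q(h_{j+1})\ge-0.1\,\delta_j. \tag{3}$$

In such a block, no leaf edge is raised. If a guard edge is raised, then $q(h_j)\le q(g)<q(h_{j+1})$, so the spine edge is raised too.

Next consider $h_{k+1}$. As in case (a), the terms of level $k$ lower its load by at least $m_k/2$ relative to $\beta$. The terms of higher level add at most $DM_{k+1}$. Moreover,

$$m_k=M_k-M_{k+1}\ge\zeta^{2k}/2\ge25\,\delta_{k+1}.$$

Hence

$$\bar q(h_{k+1})\le\delta_{k+1}-m_k/2+DM_{k+1}<-1.1\,\delta_{k+1}.$$

By (3), all guard edges of $h_{k+1}$ are raised.

Finally, let $t<j\le N$. Then $M_{j-1}=0$, and (2) gives $\bar q(h_j)=\delta_j$, $\bar q(h_{j+1})\le\delta_{j+1}$, $\bar q(g)=-\delta_j$ and $\bar q(\ell)\le-2\delta_j$. No edge of block $j$ is raised. The last block with a raised edge thus has its index in $\{k+1,\dots,t\}$, and we have seen that its spine edge is raised. □

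**Corollary 4.2** *Under the assumptions of Lemma 4.1, every $r\in\mathcal H_T$ has a hub of load at least $1+(D-3)/T$ in that component.*

PROOF. In each response, $h_1,\dots,h_T$ together receive the $T-1$ edges between them and at least $D-2$ guard edges. Their total load is at least $T+D-3$. In $b_0$ it is at least $(TD-1)/2\ge T+D-3$. The bound passes to convex combinations, and we average over the $T$ hubs. □

### 4.2 Lower Bounds

**Theorem 4.3 (Lower Bound for Synchronous Methods)** *Let $\Delta\ge6$ be an integer, let $0<\epsilon\le1/8$, and put $T:=\lfloor(\Delta-4)/(5\epsilon)\rfloor$. There is a graph with maximum degree at most $\Delta$ and $O(\Delta^3/\epsilon)$ nodes such that, for every synchronous method and every $r\in\mathcal H_T$,*

$$\max_u r(u)>(1+\epsilon)\rho^*\qquad\text{and}\qquad\rho(S)<\frac{\rho^*}{1+\epsilon}\ \text{ for every prefix } S \text{ of } r.$$

*If ties are broken by index, the graph can be taken simple and unweighted. With weighted self-loops, the statement holds for arbitrary tie-breaking.*

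PROOF. Let $D:=\Delta-1$ and $\nu:=\lfloor1/(2\epsilon)\rfloor\ge4$. Then $T\ge3$ and $2\epsilon\le1/\nu\le8\epsilon/3$.

Let $P$ be a cycle on $\nu$ nodes with one chord. It has density $1+1/\nu$. Deleting any node leaves at most one cycle, so every proper subset of $P$ spans at most as many edges as it has nodes.

Let $G$ be the disjoint union of $P$ and $R(D,T)$. For arbitrary ties, use $R_\zeta(D,T)$ instead, with $\zeta:=\min\{1/(10D),\epsilon/8\}$. Each loop then weighs at most $\epsilon/2$. In both cases $\rho^*=1+1/\nu$.

By Corollary 4.2, some hub $h$ satisfies

$$r(h)\ge1+5\epsilon>(1+\epsilon)(1+8\epsilon/3)\ge(1+\epsilon)\rho^*.$$

We claim that a prefix $S$ spans at most $|S|$ edges other than loops. This is clear if $P\not\subseteq S$. Suppose that $P\subseteq S$. The loads on $P$ average $\rho^*<r(h)$, so $h\in S$. Then $S$ meets the tree in a non-empty forest, which has fewer edges than nodes. This offsets the one extra edge of $P$.

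Including the loops, $\rho(S)\le1+\epsilon/2<(1+2\epsilon)/(1+\epsilon)\le\rho^*/(1+\epsilon)$. □

For fixed $\epsilon$, this is $\Omega(n^{1/3})$ iterations. Much coarser approximations also take polynomially many.

**Theorem 4.4 (Large Approximation Factors)** *Let $K,T\ge2$ be integers, and let ties be broken by index. There is a simple graph with $O(K^6T^3)$ nodes such that, for every synchronous method and every $r\in\mathcal H_T$, we have $\max_u r(u)>K\rho^*$ and every prefix of $r$ has density at most $\rho^*/K$.*

PROOF. Take a clique on $2K+1$ nodes, and one disjoint copy of $R(K^2T+3,T)$ for each of its $K(2K+1)$ edges. Then $\rho^*=K$. By Corollary 4.2, every copy has a hub of load at least $K^2+1$, while loads in the clique are at most $2K<K^2+1$.

A prefix that meets the clique therefore meets every copy. In each copy it has fewer edges than nodes, which offsets all edges of the clique. A prefix that avoids the clique is a forest. In both cases, its density is at most $1$. □

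### 4.3 Properties Common to SYNC and ASYNC

Fix $0<\epsilon<1$ and a run of $T$ iterations with standard or paused steps. Scaling all weights does not affect the choices $x_e$, so we may rescale freely. With $\gamma_0:=1$, put

$$A_t:=\prod_{s=t+1}^T(1-\gamma_s),\qquad a_t:=\gamma_tA_t,\qquad L_t:=A_t\,r^{(t)}.$$

Then $A_t=a_0+\dots+a_t$ and $A_T=1$. By (1), $L_t=L_{t-1}+a_tb_t$. Both step sequences satisfy $1/\gamma_t-1\le1/\gamma_{t-1}$, which means that $a_{t-1}\le a_t$. Hence $a_t\le\gamma_T$ for all $t$.

Consider an edge $e$ in iteration $t$. For SYNC, let $y_e:=(1-\gamma_t)r^{(t-1)}(x_e)$. For ASYNC, add to this $\gamma_t$ times the weight of the edges given to $x_e$ earlier in the same pass.

**Lemma 4.5 (Comparison)** *For both algorithms and every $u\in e$,*

$$y_e\le r^{(t)}(u)+\gamma_tr^{(t-1)}(u)\le r^{(t)}(u)/(1-\gamma_t).$$

PROOF. The middle term equals $r^{(t-1)}(u)+\gamma_tb_t(u)$. This bounds the load of $u$ throughout the iteration. The load of $x_e$ seen by $e$ is at least $y_e$, and it is at most the load of $u$ seen by $e$. The second inequality follows from $r^{(t)}\ge(1-\gamma_t)r^{(t-1)}$. □

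**Lemma 4.6 (No Load Is Too Small)** *If $\gamma_T\le\epsilon^2/(20\Lambda)$, then both algorithms satisfy $r^{(T)}(v)\ge(1-\epsilon)r^G(v)$ for every node $v$.*

PROOF. Scale so that $r^G(v)=1$, and let $W:=\{u:r^G(u)\ge1\}$. In this proof, sums range over nodes of $W$ and edges contained in $W$. Define

$$w'_e:=\sum_{u\in e}\alpha^{*e}_u/r^G(u)\le w_e,\qquad d'(u):=\sum_{e\ni u}w'_e.$$

By Fact 2.1, a node of $W$ receives its load under $\alpha^*$ only from edges inside $W$. Therefore $\sum_ew'_e=|W|$, and $\sum_uf(u)\le\sum_ew'_e\max_{u\in e}f(u)$ for every $f\ge0$.

Let $\eta:=2\Lambda/\epsilon$ and $c:=\eta\gamma_T\le\epsilon/10$. Put $f_t(u):=\exp(-\eta L_t(u))$ and

$$\Phi_t:=\sum_u(1+c\,d'(u))f_t(u)\ \le\ (1+2c)\sum_ew'_e\max_{u\in e}f_t(u). \tag{4}$$

In iteration $t$, let $b'(u):=\sum_{e:\,x_e=u}w'_e\le\min\{b_t(u),d'(u)\}$. We apply $1-\exp(-z)\ge z/(1+z)$ with $z=\eta a_tb'(u)\le c\,d'(u)$ and obtain

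$$\Phi_{t-1}-\Phi_t\ge\eta a_t\sum_ew'_ef_{t-1}(x_e). \tag{5}$$

For $u\in e$, Lemma 4.5 gives $L_{t-1}(x_e)\le L_t(u)+a_tr^{(t-1)}(u)$. It follows that

$$f_{t-1}(x_e)\ge\exp(-2c)f_t(u)-\exp(-2\eta A_t). \tag{6}$$

Indeed, this is immediate if $r^{(t-1)}(u)\le2$. Otherwise $L_t(u)\ge2A_t-2a_t$, and the right-hand side is not positive.

Combining (4), (5) and (6) gives

$$\bigl(1+\eta a_t\exp(-4c)\bigr)\Phi_t\le\Phi_{t-1}+n\eta a_t\exp(-2\eta A_t).$$

Let $\theta:=\eta\exp(-5c)$. Since $\ln(1+z)\ge z\exp(-c)$ for $0\le z\le c$, the factor on the left is at least $\exp(\theta a_t)$. Multiplying by $\exp(\theta A_{t-1})$ yields

$$\exp(\theta A_t)\Phi_t\le\exp(\theta A_{t-1})\Phi_{t-1}+n\eta a_t\exp(-\eta A_t).$$

The last terms sum to at most $n\int_0^\infty\eta\exp(-\eta z)\,dz=n$. Also, $\exp(\theta A_0)\Phi_0\le\exp(c)(1+2c)n\le2n$. Hence $f_T(v)\le\Phi_T\le3n\exp(-\theta)$, and

$$r^{(T)}(v)\ge1-5c-\Lambda/\eta\ge1-\epsilon.\qquad\square$$

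The next definition lets one argument bound the loads from above and also produce a dense prefix. For a non-empty $U\subseteq V$, let $E_U$ be the set of edges that meet $U$. Call $(U,\lambda)$ *admissible* if $w_e\le4\lambda$ for all $e\in E_U$ and

$$\sum_{e\in E_U}w_e\min_{u\in e\cap U}\varphi(r^{(t)}(u))\le\lambda\sum_{u\in U}\varphi(r^{(t)}(u)) \tag{7}$$

for all $0\le t\le T$ and all non-decreasing $\varphi\ge0$.

**Lemma 4.7 (Admissible Pairs)** *The following pairs are admissible:*

*(a) $\lambda=r^G(v)$ and $U=\{u:r^G(u)\le\lambda\}$, for any node $v$;*

*(b) $\lambda=\max\{\hat\rho,\rho^*/2\}$ and $U=V$, where $\hat\rho$ is the largest density of a prefix of any of $r^{(0)},\dots,r^{(T)}$.*

PROOF. The weight bounds follow from $w_e\le2\min_{u\in e}r^G(u)$.

In (a), $\alpha^*$ gives the whole weight of each $e\in E_U$ to nodes of $U$. The left side of (7) is thus at most $\sum_{u\in U}r^G(u)\varphi(r^{(t)}(u))$.

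In (b), each set $S_z:=\{u:\varphi(r^{(t)}(u))>z\}$ is empty or a prefix. Integrating $w(E(S_z))\le\lambda|S_z|$ over $z\ge0$ gives (7). □

### 4.4 Upper Bounds on the Loads

The usual exponential potential has a second-order term that costs a factor $\Delta/\epsilon^2$. We charge this term to a second potential on the edges, which reduces the cost to $\Delta/\epsilon$.

**Lemma 4.8 (Synchronous Updates)** *Let $(U,\lambda)$ be admissible. If $\gamma_T\le\min\{\epsilon/(8\Delta\Lambda),\ \epsilon^2/(64\Lambda)\}$, then SYNC satisfies $r^{(T)}(u)\le(1+\epsilon)\lambda$ for all $u\in U$.*

PROOF. Scale so that $\lambda=1$. Let $\eta:=2\Lambda/\epsilon$ and $c:=8\eta\gamma_T\le\epsilon/4$. Put $f_t(u):=\exp(\eta L_t(u))$ and

$$\Phi_t:=\sum_{u\in U}f_t(u),\qquad \psi_t(e):=\Bigl(\sum_{u\in e\cap U}f_t(u)^{-1}\Bigr)^{-1},\qquad \Psi_t:=\sum_{e\in E_U}w_e\psi_t(e).$$

Since $\psi_t(e)\le\min_{u\in e\cap U}f_t(u)$, inequality (7) gives $\Psi_t\le\Phi_t$.

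Fix $t\ge1$ and put $\xi(u):=\eta a_tb_t(u)$. On $U$ we have $b_t\le4\Delta$, so $\xi\le1$ and $\exp(\xi)\le1+\xi+\xi^2$. As $x_e$ minimizes $f_{t-1}$ over $e$, inequality (7) gives $\sum_{u\in U}f_{t-1}(u)b_t(u)\le\Phi_{t-1}$. Therefore

$$\Phi_t-\Phi_{t-1}\le\eta a_t\Phi_{t-1}+\sum_{u\in U}f_{t-1}(u)\xi(u)^2. \tag{8}$$

No value $\psi(e)$ decreases. If $x:=x_e\in U$, then $\psi_{t-1}(e)\ge f_{t-1}(x)/2$, and so

$$\psi_t(e)-\psi_{t-1}(e)\ge\psi_{t-1}(e)^2\Bigl(\frac1{\psi_{t-1}(e)}-\frac1{\psi_t(e)}\Bigr)\ge\frac{f_{t-1}(x)}4\bigl(1-\exp(-\xi(x))\bigr)\ge\frac{f_{t-1}(x)\,\xi(x)}8 .$$

Multiplying by $w_e$ and summing shows that the last term of (8) is at most $c(\Psi_t-\Psi_{t-1})$.

Thus $F_t:=\Phi_t-c\Psi_t\ge(1-c)\Phi_t$ satisfies $F_t\le\bigl(1+\eta a_t/(1-c)\bigr)F_{t-1}$. Since $\eta L_0\le1$ on $U$, we have $F_0\le3n$. Hence $\Phi_T\le4n\exp(\eta(1+2c))$, and $r^{(T)}(u)\le1+2c+\Lambda/\eta\le1+\epsilon$. □

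For ASYNC, a node can overshoot a neighbor by only one edge update at a time. This gives a recurrence in which $\Delta$ does not appear. For $p\ge2$, write

$$\|r\|_p:=\Bigl(\frac1{|U|}\sum_{u\in U}r(u)^p\Bigr)^{1/p},\qquad X_p(r):=\max\{\|r\|_p-1,\,0\}.$$

**Lemma 4.9 (Asynchronous Updates)** *Let $(U,1)$ be admissible and $p\gamma_t\le1/20$. Then ASYNC satisfies*

$$X_p(r^{(t)})\le(1-\gamma_t)X_p(r^{(t-1)})+11p\gamma_t^2 .$$

PROOF. Write $\gamma=\gamma_t$, $z=\|r^{(t)}\|_p$ and $z_0=(1-\gamma)\|r^{(t-1)}\|_p$. We may assume $z>1$.

For each node $u$, the intervals $[y_e,y_e+\gamma w_e]$ with $x_e=u$ tile the interval from $(1-\gamma)r^{(t-1)}(u)$ to $r^{(t)}(u)$. Using $w_e\le4$, and then Lemma 4.5 with (7), we get

$$\begin{aligned}|U|(z^p-z_0^p)&=\sum_{e:\,x_e\in U}\bigl((y_e+\gamma w_e)^p-y_e^p\bigr)\\&\le p\gamma\sum_{e:\,x_e\in U}w_e(y_e+4\gamma)^{p-1}\\&\le p\gamma\sum_{u\in U}\Bigl(\frac{r^{(t)}(u)}{1-\gamma}+4\gamma\Bigr)^{p-1}.\end{aligned}$$

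By the power-mean and Minkowski inequalities, the last sum is at most

$$|U|\Bigl(\frac z{1-\gamma}+4\gamma\Bigr)^{p-1}\le|U|\bigl(z(1+6\gamma)\bigr)^{p-1}.$$

Put $s:=p\gamma\le1/20$ and $\kappa:=s\exp(6s)\le s(1+8s)\le1.4s$. Then $z_0^p\ge z^p(1-\kappa/z)$. For $0\le x<1$, we have $(1-x)^{1/p}\ge1+\ln(1-x)/p\ge1-x/(p(1-x))$. Hence

$$z-z_0\le\frac{\kappa}{p(1-\kappa)}\le\gamma\,\frac{1+8s}{1-1.4s}\le\gamma(1+11s).$$

This says that $z-1\le(1-\gamma)(\|r^{(t-1)}\|_p-1)+11p\gamma^2$. □

### 4.5 Rate of Convergence

**Theorem 4.10 (Convergence)** *There is an absolute constant $C$ such that the following holds for every weighted graph, every $0<\epsilon<1$, all ties and all edge orders. Suppose that we run*

*(i) SYNC with standard steps, for $T\ge C\Lambda(\Delta/\epsilon+\epsilon^{-2})$ iterations; or*

*(ii) ASYNC with standard steps, for $T\ge C\Lambda(\sqrt{\Delta/\epsilon}+\epsilon^{-2})$ passes; or*

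*(iii) ASYNC with paused steps, for $T\ge C\Lambda(\ln(4\Delta)+\epsilon^{-2})$ passes.*

*Then $|r^{(T)}(v)-r^G(v)|\le\epsilon\,r^G(v)$ for every node $v$. Moreover, some prefix of one of $r^{(0)},\dots,r^{(T)}$ has density at least $\rho^*/(1+\epsilon)$.*

PROOF. In each case, Lemma 4.6 bounds the loads from below. It suffices to prove that $r^{(T)}\le(1+\epsilon)\lambda$ on $U$ for every admissible pair. Lemma 4.7(a) then bounds the loads from above. Lemma 4.7(b) and Fact 2.1 give $\rho^*\le(1+\epsilon)\max\{\hat\rho,\rho^*/2\}$, which forces $\hat\rho\ge\rho^*/(1+\epsilon)$.

Case (i) is Lemma 4.8. For the other two cases, scale so that $\lambda=1$, and set $J:=0$ in case (ii). For $\tau\ge t_0$, write $\tilde r^{(\tau)}:=r^{(\tau+J)}$. The step from $\tilde r^{(\tau-1)}$ to $\tilde r^{(\tau)}$ has size $2/(\tau+2)$. We multiply the recurrence of Lemma 4.9 by $(\tau+1)(\tau+2)$ and sum. For integers $\tau\ge\sigma\ge\max\{t_0,40p\}$, this gives

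$$X_p(\tilde r^{(\tau)})\le\Bigl(\frac{\sigma+2}{\tau+2}\Bigr)^2X_p(\tilde r^{(\sigma)})+\frac{44p}{\tau}. \tag{9}$$

*Reaching a constant factor.* Take $p=\Lambda$ and $\sigma=t_0$. Loads in $U$ never exceed $4\Delta$.

In case (ii), let $\tau_1:=\lceil2\sqrt\Delta\,(t_0+2)\rceil$. In case (iii), let $\tau_1:=t_0$. Here Lemma 4.9, applied to the $J$ repeated steps of size $\gamma=2/(t_0+2)$, gives

$$X_p(\tilde r^{(t_0)})\le4\Delta(1-\gamma)^J+11p\gamma\le1.55.$$

In both cases, (9) yields $X_p(\tilde r^{(\tau)})\le3$ for all $\tau\ge\tau_1$. From then on, every load in $U$ at the end of a pass is at most $4n^{1/\Lambda}\le11$.

*Reaching $1+\epsilon$.* Take $p=4\Lambda/\epsilon$ and $\sigma=\max\{\tau_1,\lceil40p\rceil\}$. Then $X_p(\tilde r^{(\sigma)})\le10$. By (9), $X_p(\tilde r^{(\tau)})\le\epsilon/2$ whenever

$$\tau\ge\max\{7(\sigma+2)/\sqrt\epsilon,\ 176p/\epsilon\}.$$

For large enough $C$, this holds with $\tau=T-J$. Every load in $U$ is then at most $n^{1/p}(1+\epsilon/2)\le\exp(\epsilon/4)(1+\epsilon/2)\le1+\epsilon$. □

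**Remark 4.11** The parameter $\Delta$ enters these proofs only through the bound $4\Delta\lambda$ on weighted degrees in $U$. For the prefix guarantee on unweighted graphs, it can therefore be replaced by $\Delta/\rho^*$ in (i) and (ii).

**Remark 4.12** The term $\sqrt{\Delta/\epsilon}$ in (ii) is necessary for the guarantee on the loads. Take a star with $\Delta-1$ leaves and a unit loop at its center, so that $r^G\equiv1$. With standard steps, the initial allocation keeps the coefficient $a_0=2/((T+1)(T+2))$. The center thus has load at least $1+(\Delta-1)/((T+1)(T+2))$.

## 5. CONCLUSION AND FUTURE WORK

For $1/\Delta\le\epsilon\le1/8$, we determined the worst-case number of iterations that synchronous Frank-Wolfe methods need to approximate the density vector or the densest subgraph. It is $\Delta/\epsilon$ up to a factor $O(\log n)$, and the original algorithm attains it. For fixed $\epsilon$, asynchronous updates reduce the dependence on $\Delta$ to a square root with the same steps, and to a logarithm with paused steps. This is a worst-case explanation of the advantage observed in [6].

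Several questions remain. We do not know whether every synchronous method needs $\epsilon^{-2}$ iterations when $\epsilon<1/\Delta$. Our lower bound on unweighted graphs uses the tie-breaking rule, and it would be interesting to extend it to random ties. Finally, our asynchronous model is sequential, and a multi-threaded implementation calls for an analysis in which edges may read outdated loads.
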